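# Optimal algorithm design for generic equality constraints via interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, strongly convex minimization under linear equality constraints takes order $\sqrt{\kappa_f\kappa_E}\log\frac1\epsilon$ matrix multiplications, where $\kappa_f$ and $\kappa_E$ are the condition numbers of the objective and the constraint. This holds even for quadratic objectives. We show that for such objectives the product is exceptional. For randomly oriented constraints, an interpolation problem gives the exact high-dimensional trade-off between gradients and multiplications, for arbitrary spectra and against all algorithms. The cost of coupling the objective to the constraint obeys a Bode-type conservation law in the number of constraints. Consequently, for most numbers of constraints, a single-loop method with $\ell$ multiplications per gradient needs only $O((\sqrt{\kappa_f}+\sqrt{\kappa_E}\log\kappa_f/\ell)\log\frac1\epsilon)$ iterations. This bound is optimal, including the logarithm. We extend it, with a matching lower bound, to non-quadratic objectives. Up to further logarithms, it also holds after a random perturbation of fixed relative size of an arbitrary constraint matrix.

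## 1. Introduction

An algorithm for a constrained problem closes a feedback loop around two objects: the gradient of the objective and the constraint matrix. Frequency-domain methods design such loops by interpolation and read the achievable rate from a Pick condition. Ozaslan, Georgiou, and Jovanović [1] applied this approach to

$$\operatorname*{minimize}_x\ f(x)\quad\text{subject to}\quad Ex=q, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is $m$-strongly convex and $L$-smooth. Let $\kappa_f=L/m$. Let the nonzero eigenvalues of $W=E^\top E$ lie in $[\underline\sigma,\bar\sigma]$, and let $\kappa_E=\bar\sigma/\underline\sigma>1$.

With $O(\ell)$ multiplications per gradient, the method of [1] needs $O(\max(\kappa_f,\kappa_E/\ell)\log\frac1\epsilon)$ iterations. The two condition numbers do not multiply, which was the goal set in [2]. This paper asks when that decoupling survives acceleration, so that the complexity is close to $\max(\sqrt{\kappa_f},\sqrt{\kappa_E}/\ell)$.

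**Existing algorithms:** In the worst case it does not survive. The method of [3] uses $O(\sqrt{\kappa_f}\log\frac1\epsilon)$ gradients and $O(\sqrt{\kappa_f\kappa_E}\log\frac1\epsilon)$ multiplications. Quadratic examples show that both counts are optimal for span methods [3, 4], and recent methods [5, 6] work within these bounds. Average-case optimal methods are known for linear problems governed by a single spectral law [7–9]. Optimality among first-order methods is also known for statistical estimation with one random matrix [10, 11]. These results do not address two separately charged oracles.

**The contribution** of this paper is to determine the complexity of (1) when the constraint is not aligned with the objective. Suppose that $A\preceq\nabla^2f\preceq\chi A$ for a fixed matrix $A$, whose eigenvectors need not be known. Quadratics have $\chi=1$, and $\chi=\kappa_f$ covers every objective. For random constraints of all but a small fraction of ranks, the optimal iteration complexity is

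$$\Theta\Big(\Big(\sqrt{\kappa_f}+\frac{\sqrt{\chi\kappa_E}}{\ell}\Big(1+\log\frac{\kappa_f}{\chi}\Big)\Big)\log\frac1\epsilon\Big) \tag{2}$$

(Theorem 6). For $\chi=\ell=1$ and $\kappa_f=\kappa_E=\kappa$, the bounds of [1] and [3] are of order $\kappa$, while (2) is of order $\sqrt\kappa\log\kappa$. The result rests on an exact trade-off curve (Theorem 1) and a conservation law (Theorem 3).

Several ingredients are borrowed:

- The centered feedback loop of Section 2.2 underlies orthogonal, vector, and memory message passing [12–14]. Its parameter $t$ is the implicit regularization of a sketched inverse [15].
- The passage from arbitrary algorithms to Krylov methods follows the idea of [16, 17].
- Augmenting a saddle-point system to improve its conditioning is classical [18].
- Proposition 5(a) is an ellipsoidal relative of Milman's duality relation for random sections [19].

## 2. Algorithm synthesis for generic constraints

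Section 2.1 fixes the model. Sections 2.2 and 2.3 represent the quadratic problem as a feedback loop and find its exact rate by interpolation. Section 2.4 shows that this loop can be nearly critical only for a few ranks. Section 2.5 gives an algorithm for general objectives in finite dimension. The longer proofs are in the appendices. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Design specifications

**Objectives:** Let $A\succ0$ have condition number $\kappa_A$, and let $\chi\ge1$. The class $\mathcal F(A,\chi)$ consists of the functions for which $f-\frac12x^\top Ax$ and $\frac\chi2x^\top Ax-f$ are convex. We take $m=\lambda_{\min}(A)$ and $L=\chi\lambda_{\max}(A)$, so that $\kappa_f=\chi\kappa_A$. We write
$$\Lambda=4+\log\kappa_A.$$

**Constraints:** Problem (1) is feasible, $E$ has rank $d$ with $0<d<n$, and $\Pi$ is the orthogonal projector onto its row space. We use two models.

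- The constraint is *generic* if its row space is uniformly distributed. Its singular values are arbitrary. The matrices in the experiments of [1] are of this kind.
- The constraint is *$\varsigma$-perturbed* if $E=E_0(I+\varsigma G)$, where $E_0$ is arbitrary, $G$ has independent $N(0,1/n)$ entries, and $0<\varsigma\le1/6$. With high probability this changes the condition number by a factor of at most 9.

**Explicitness:** The vector $E^\top q$ is given. An iteration is one gradient evaluation followed by $\ell$ products with $W$. Any run with $N_1$ gradients and $N_2$ products, in any order, fits into $N_1+\lceil N_2/\ell\rceil$ iterations.

The lower bounds allow more. Each call may be a *batch* of simultaneous calls, of size bounded independently of $n$. Queries and outputs may be arbitrary measurable functions of earlier answers and of internal randomness. All spectra may be known.

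**Linear convergence:** An algorithm has rate $\rho$ if $\|x^k-x^\star\|\le C_0\rho^k$, where $C_0$ depends on the size and conditioning of the data but not on $k$ or $n$. For lower bounds we only require this, for each $k$, with probability that does not tend to zero as $n\to\infty$. We measure complexity by $1/(1-\rho)$.

### 2.2 Algorithm representation

For a compactly supported probability law $\mu$ on $(0,\infty)$ and $\delta\in(0,1)$, define $t>0$ and the *margin* $S$ by

$$\int\frac{t}{t+\lambda}\,d\mu=\delta,\qquad S(\delta)=\int\frac{t\lambda}{(t+\lambda)^2}\,d\mu. \tag{3}$$

**Quadratic model:** Let $f(x)=\frac12x^\top Hx-g^\top x$ and $q=0$. The vector $g$ is known and uniform on the unit sphere. The matrices $H$ and $W$ have Haar-distributed eigenvectors, and $g,H,W$ are independent. Their deterministic spectra lie in $[m,L]$ and $\{0\}\cup[\underline\sigma,\bar\sigma]$. As $n\to\infty$, the spectral laws converge to laws $\mu$ and $\nu$ with infinite supports, and $d/n\to\delta\in(0,1)$.

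**Loop transformation:** The functions

$$\psi(\lambda)=\frac{t}{\delta(t+\lambda)}-1,\qquad h(\sigma)=\frac{\mathbf 1_{\{\sigma=0\}}}{1-\delta}-1$$

have mean zero under $\mu$ and $\nu$, respectively. Consider the loop

$$u=g/t+\psi(H)(g/t+v),\qquad v=h(W)u,\qquad x=\delta(u+v). \tag{4}$$

The last two equations give $x=(I-\Pi)v$, so $x$ is feasible. The first gives $Hx-g=t(v-x)$, which lies in the row space. Hence $x=x^\star$. The squared loop gain, measured in $L^2(\mu)$ and $L^2(\nu)$, is

$$r:=\|\psi\|_\mu^2\,\|h\|_\nu^2=1-\frac{S(\delta)}{\delta(1-\delta)}<1. \tag{5}$$

Let $P_i$ and $Q_j$ be the orthonormal polynomials of $\mu$ and $\nu$. Expand $\psi=\sum_{i\ge1}a_iP_i$ and $h=\sum_{j\ge1}b_jQ_j$, and note that $b_j=Q_j(0)$.

### 2.3 From algorithm design to interpolation

Neither block of (4) can be evaluated explicitly. We replace them with transfer functions $\hat\psi(z)$ and $\hat h(z)$, analytic in $|z|>\rho$ including infinity, whose values are mean-zero elements of $L^2(\mu)$ and $L^2(\nu)$. They must satisfy three conditions.

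1. *Explicitness.* The coefficient of $z^{-k}$ is a polynomial of degree at most $k$ in $\hat\psi$, and at most $(k+1)\ell$ in $\hat h$.
2. *Optimality.* $\hat\psi(1)=\psi$ and $\hat h(1)=h$.
3. *Small gain.* $\sup_z\|\hat\psi(z)\|_\mu\cdot\sup_z\|\hat h(z)\|_\nu<1$.

The circle criterion used in [1] is imposed at every eigenvalue. Condition 3 instead averages over the spectrum, and Theorem 1 shows that this is the right test. Define

$$\mathcal A(\zeta)=\sum_{i\ge1}a_i^2\zeta^i,\qquad \mathcal B(\zeta)=\sum_{j\ge1}b_j^2\zeta^{\lceil j/\ell\rceil-1}.$$

The $P_i$-component of $\hat\psi$ vanishes to order $i$ at infinity. Multiply it by $(z/\rho')^i$, apply the maximum principle on $|z|\ge\rho'$ to finitely many components, and let $\rho'\downarrow\rho$. This gives $\sup\|\hat\psi\|_\mu^2\ge\mathcal A(\rho^{-2})$. In the same way, $\sup\|\hat h\|_\nu^2\ge\mathcal B(\rho^{-2})$.

Equality holds for $\hat\psi=\sum a_iP_iz^{-i}$ and $\hat h=\sum b_jQ_jz^{1-\lceil j/\ell\rceil}$. The solvability threshold is therefore

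$$\rho^\star=\inf\{\rho\in(0,1]:\ \mathcal A(\rho^{-2})\,\mathcal B(\rho^{-2})<1\}. \tag{6}$$

The extremal interpolants give the following method, which can be run in batches using the three-term recurrences.

> **Algorithm 1.** Set $v^0=0$. For $k=1,2,\dots$:
> $$u^k=g/t+\sum_{i=1}^ka_iP_i(H)(g/t+v^{k-i}),\qquad v^k=\sum_{j=1}^{k\ell}b_jQ_j(W)u^{k+1-\lceil j/\ell\rceil},\qquad x^k=\delta(u^k+v^k).$$

**Theorem 1 (exact trade-off).** *In the quadratic model, let $e_k$ be the sum of the coefficients of $\zeta^{k+1},\zeta^{k+2},\dots$ in*

$$\frac{\delta^2}{t^2}\cdot\frac{(1+\mathcal A(\zeta))(1+\zeta\mathcal B(\zeta))}{1-\mathcal A(\zeta)\mathcal B(\zeta)}. \tag{7}$$

*Then $\limsup_k e_k^{1/(2k)}=\rho^\star$, and the following hold for each $k$ as $n\to\infty$.*

*(a) Every algorithm satisfies $\mathbb P(\|x^k-x^\star\|^2<e_k-\epsilon)\to0$ for every $\epsilon>0$.*

*(b) Algorithm 1 satisfies $\|x^k-x^\star\|^2\to e_k$ in probability.*

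*(c) Without batches, squared error $e_k+o(1)$ is reached with at most $2k(1+\log_2k)$ gradients and $\ell$ times that many products.*

*(d) If $\mu$ and $\nu$ are free Meixner laws, Algorithm 1 has a time-invariant realization with one gradient and $\ell$ single products per iteration.*

Free Meixner laws are those whose recurrence coefficients are constant after the first step. They include the laws of Wishart Hessians and Gaussian constraints. For them, $a_i^2$ and $b_j^2$ are geometric, with ratios $\theta_H$ and $\theta_W$, say. Then $\rho^\star$ is the largest root of

$$(\rho^2-\theta_H)(\rho^2-\theta_W^\ell)=r(1-\theta_H)(1-\theta_W^\ell)\rho^2.$$

At $r=0$ this is the decoupled rate $\rho^2=\max(\theta_H,\theta_W^\ell)$.

### 2.4 Analytical characterization of the coupling

The price of coupling the two blocks is $1/S$. The next corollary is the lower bound, and Section 2.5 matches it.

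**Corollary 2.** *Let $\theta=(\sqrt{\kappa_E}-1)/(\sqrt{\kappa_E}+1)$ and $\delta\le\theta$. There is a law $\nu$ with condition number at most $\kappa_E$ such that, for every $\mu$ and $\ell$,*

$$\frac1{1-\rho^\star}\ge\frac{\delta(1-\delta)}{4S(\delta)}\cdot\frac{\sqrt{\kappa_E}}{\ell}.$$

The margin is of order $\kappa_f^{-1/2}$ when exactly a fraction $\delta$ of the eigenvalues lies near $m$ and the rest lies near $L$. So the product $\sqrt{\kappa_f\kappa_E}$ does occur for generic constraints. It cannot occur at many ranks.

**Theorem 3 (conservation law).** *For every $\mu$, the margin is 1-Lipschitz, satisfies $S(\delta)\le\delta(1-\delta)$, and obeys*

$$\int_0^1\Big(\frac1{S(\delta)}-\frac1{\delta(1-\delta)}\Big)d\delta=\log\Big(\int\lambda\,d\mu\int\lambda^{-1}d\mu\Big). \tag{8}$$

*If $\mu$ is the spectral law of $A$ and $s\ge1/n$, then at most $4s\Lambda n$ ranks $d$ have $S(d/n)\le s$.*

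*Proof.* Put $\xi=t/(t+\lambda)$. Then $\delta=\mathbb E\xi$ and $S=\mathbb E\xi(1-\xi)$, so $\delta(1-\delta)-S=\operatorname{Var}\xi\ge0$. Differentiation gives

$$\frac{d\delta}{d\log t}=S,\qquad \frac{dS}{d\log t}=\mathbb E(1-2\xi)\xi(1-\xi).$$

Hence $|dS/d\delta|\le1$, and the integrand in (8) is the derivative of $\log(t(1-\delta)/\delta)$. The quantity $t(1-\delta)/\delta$ tends to $1/\int\lambda^{-1}d\mu$ as $t\to0$ and to $\int\lambda\,d\mu$ as $t\to\infty$. This proves (8).

For the law of $A$, the right side of (8) is at most $\log\kappa_A$. Wherever $S\le2s$, either $\delta(1-\delta)\le4s$ or the integrand is at least $1/(4s)$. These two sets have measure at most $16s$ and $4s\log\kappa_A$. Finally, if $S(d/n)\le s$, then $S\le2s$ on the interval of length $1/n$ centered at $d/n$. ∎

As in Bode's sensitivity integral, the spectrum determines where the peaks of $1/S$ occur, while their total area is constrained.

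### 2.5 Algorithm synthesis: Decoupled Gradient Method (D-GM)

We now allow any $f\in\mathcal F(A,\chi)$, any feasible $q$, and finite $n$. Call a pair of positive numbers $(m_*,L_*)$ *admissible* if

$$A+L_*\Pi\succeq m_*I,\qquad y^\top A^{-1}y\ge\|y\|^2/L_*\quad\text{whenever }\Pi y=y, \tag{9}$$

and put $\kappa_*=L_*/m_*$. The pair $(\lambda_{\min}(A),\lambda_{\max}(A))$ is always admissible, and $m_*$ can always be raised to $m$. We therefore assume $m_*\ge m$ and $\kappa_*\le\kappa_A$.

Let $T_\ell$ be the Chebyshev polynomial and $\omega_0=(\kappa_E+1)/(\kappa_E-1)$. Define the polynomial $p_\ell$ by

$$\sigma p_\ell(\sigma)=\frac{T_\ell(\omega_0)-T_\ell\big(\omega_0-2\sigma/(\bar\sigma-\underline\sigma)\big)}{T_\ell(\omega_0)-1}.$$

On $[\underline\sigma,\bar\sigma]$ we have $1\le\sigma p_\ell(\sigma)\le K$, where

$$K=\coth^2\big(\ell\operatorname{artanh}\kappa_E^{-1/2}\big)\le(1+\sqrt{\kappa_E}/\ell)^2.$$

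The residual $R(x)=\chi L_*\,p_\ell(W)(Wx-E^\top q)$ costs $\ell$ products. The method below applies Nesterov's step to an augmented Lagrangian, with slow integral action on the multiplier.

> **Algorithm 2 (D-GM).** Set $M=L+\chi L_*K$, $\vartheta=\sqrt{m_*/M}$, $x^{-1}=x^0$, and $y^0=0$. For $k=0,1,\dots$:
> $$w^k=x^k+\tfrac{1-\vartheta}{1+\vartheta}(x^k-x^{k-1}),$$
> $$x^{k+1}=w^k-\tfrac1M\big(\nabla f(w^k)+R(w^k)+y^k\big),$$
> $$y^{k+1}=y^k+\tfrac{\vartheta}{16}R(x^{k+1}).$$

Since $R$ is affine, $R(w^k)$ is a combination of $R(x^k)$ and $R(x^{k-1})$. An iteration thus uses one gradient and $\ell$ single products.

**Proposition 4.** *For an admissible pair, D-GM converges on every $f\in\mathcal F(A,\chi)$ with rate $\rho=1-\vartheta/64$. In particular,*

$$\frac1{1-\rho}\le64\Big(2\sqrt{\kappa_f}+\frac{\sqrt{\chi\kappa_*\kappa_E}}{\ell}\Big).$$

**Proposition 5.** *Let $t$ and $S$ be given by (3) for the spectral law of $A$ and $\delta=d/n$, and let $0<s\le S$.*

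*(a) For a generic constraint, $(st/8,\ 1152\,t/s)$ is admissible with probability at least $1-3e^{-ns^2/2048}$. This pair has $\sqrt{\kappa_*}=96/s$.*

*(b) For a $\varsigma$-perturbed constraint, $(c\varsigma^2s^3t,\ Ct/(\varsigma^2s^3))$ is admissible with probability at least $1-Ce^{-cns}$.*

**Theorem 6 (optimal complexity).** *For every $A\succ0$ and $\eta\in(0,1)$, there is a set of at most $\eta n$ ranks, depending only on $\eta$ and the spectrum of $A$, outside which (a) and (b) hold.*

*(a) For a generic constraint, with probability at least $1-3e^{-c\eta^2n/\Lambda^2}$, D-GM satisfies*

$$\frac1{1-\rho}\le C\Big(\sqrt{\kappa_f}+\frac\Lambda\eta\cdot\frac{\sqrt{\chi\kappa_E}}{\ell}\Big)$$

*simultaneously for all $f\in\mathcal F(A,\chi)$, all singular values of $E$, all feasible $q$, and all $\ell$.*

*(b) For a $\varsigma$-perturbation of any fixed $E_0$, the same bound holds with $\varsigma^{-2}(\Lambda/\eta)^3$ in place of $\Lambda/\eta$, with probability at least $1-Ce^{-c\eta n/\Lambda}$.*

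*(c) Conversely, let $\kappa_A\ge e$, $\chi\ge1$, $\kappa_E>1$, and $\ell\ge1$. There is a limiting spectral law for $A$ on $[1,\kappa_A]$ with the following property. For every $\delta\in[1/4,3/4]$, there is a quadratic model with $f\in\mathcal F(A,\chi)$ on which every algorithm has*

$$\frac1{1-\rho}\ge c\Big(\sqrt{\kappa_f}+\Lambda\frac{\sqrt{\chi\kappa_E}}{\ell}\Big).$$

**Tuning and scope:** Apart from the class parameters, D-GM needs only the scalar $t$, to within a factor of two. Since $t(1-\delta)/\delta$ lies between the extreme eigenvalues of $A$, there are $O(\Lambda)$ candidate values. The constants are not optimized, and the exponents in (b) are not claimed to be sharp. For general spectra without batches, Theorem 1 leaves a logarithmic gap. For unperturbed structured constraints, such as graph Laplacians, only Proposition 4 applies.

## Appendix A. Proof of Theorem 1

All limits in $n$ are in probability.

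**Orthonormal words.** The matrices $H$ and $W$ are asymptotically free [20, 21]: the normalized trace of an alternating product of centered polynomials in them tends to zero. We use the following standard consequence. Let $X$ and $X'$ be two such products. If they have the same length and the same pattern of matrices, then $\operatorname{tr}(X^\top X')/n$ tends to the product of the $L^2$ inner products of corresponding factors. Otherwise it tends to zero.

Uniform approximation on the spectral sets extends this to continuous factors, including $\psi$ and $h$. By concentration on the sphere, $\langle Xg,X'g\rangle$ has the same limit.

A *word* $\omega$ is a finite string in the letters $H,W$, listed in order of application. Replace each maximal run $H^i$ by $P_i(H)$ and each maximal run $W^j$ by $Q_j(W)$, and call the resulting operator $X_\omega$. Let $\pi_\omega$ be the product of the corresponding coefficients $a_i$ and $b_j$. The empty word has $X_\omega=I$ and $\pi_\omega=1$. Any finite family of vectors $X_\omega g$ is asymptotically orthonormal.

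**Expansion of the solution.** Write $\psi$ for $\psi(H)$ and $h$ for $h(W)$. Put

$$u_J=\sum_{j=0}^J(\psi h)^j(I+\psi)g/t,\qquad v_J=hu_J,\qquad x_J=\delta(u_J+v_J).$$

These vectors satisfy (4), except for a residual $\epsilon_J=-(\psi h)^{J+1}(I+\psi)g/t$ in the first equation. Its squared norm tends to $r^{J+1}(1+\|\psi\|_\mu^2)/t^2$.

The computation after (4) shows that $x_J$ is feasible and that

$$(I-\Pi)(Hx_J-g)=\delta(I-\Pi)(tI+H)\epsilon_J.$$

Thus $\|x_J-x^\star\|\le(t+L)\|\epsilon_J\|/m$. As $J$ grows, each alternating product of $\psi$ and $h$ enters $x_J$ exactly once. Letting $n\to\infty$ and then $J\to\infty$ gives

$$\langle x^\star,X_\omega g\rangle\to\frac\delta t\pi_\omega,\qquad \|x^\star\|^2\to\frac{\delta^2}{t^2}\sum_\omega\pi_\omega^2. \tag{10}$$

**The rate and part (b).** Let $\Omega_k$ be the set of subsequences of $(HW^\ell)^k$. The *duration* of $\omega$ is the least $k$ with $\omega\in\Omega_k$.

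Every word factors uniquely into an optional leading run $W^j$, a sequence of pairs $H^iW^j$, and an optional trailing run $H^i$. By greedy embedding, these pieces add $\lceil j/\ell\rceil$, $i+\lceil j/\ell\rceil-1$, and $i$ to the duration, respectively. Hence (7) is the generating function of the weights $(\delta\pi_\omega/t)^2$ by duration, and

$$e_k=\frac{\delta^2}{t^2}\sum_{\omega\notin\Omega_k}\pi_\omega^2.$$

The series converges at $\zeta\ge1$ exactly when $\mathcal A(\zeta)\mathcal B(\zeta)<1$. This gives $\limsup e_k^{1/(2k)}=\rho^\star$.

By induction, $tv^k$ in Algorithm 1 is the sum of $\pi_\omega X_\omega g$ over the words of $\Omega_k$ that end in $W$, and $tu^k$ is the sum over its other words. Part (b) now follows from (10).

**Part (a).** Since $g$ is known, a gradient call is a product with $H$. We give the algorithm extra information by maintaining a subspace $\mathcal S$, initially $\operatorname{span}(g)$.

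Before each batch, append to $\mathcal S$ a fixed number of orthonormal vectors orthogonal to it, called *seeds*. Choose them measurably so that the queries lie in the enlarged space. Then reveal the action of the current matrix on all of $\mathcal S$, and add its image to $\mathcal S$. At the end, append one more seed so that $x^k\in\mathcal S$. The dimension of $\mathcal S$ is bounded independently of $n$.

Given the internal randomness and everything revealed, the law of $(H,W)$ is invariant under simultaneous conjugation by the orthogonal maps that fix $\mathcal S$ pointwise. This holds initially, and appending a seed only shrinks the group. It survives each revelation because conditioning an invariant law on an equivariant statistic leaves it invariant under the stabilizer of that statistic.

Let $\xi$ be a new seed, and let $X$ be a fixed polynomial in $H,W$. Let $\xi'$ be $g$, $x^\star$, or an earlier seed. By the invariance, $\langle X\xi,\xi\rangle$ and $\langle X\xi,\xi'\rangle$ have the same conditional law as if $\xi$ were uniform on the unit sphere of $\mathcal S^\perp$, independently of $(H,W)$. Since $\|x^\star\|\le1/m$, it follows that

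$$\langle X\xi,\xi\rangle-\operatorname{tr}X/n\to0,\qquad \langle X\xi,\xi'\rangle\to0.$$

Consider the vectors $X_\omega\xi$, with $\omega\in\Omega_k$ and $\xi$ either $g$ or a seed. Their Gram matrix tends to the identity, and those generated by seeds are asymptotically orthogonal to $x^\star$.

Their span contains $\mathcal S$. Indeed, $X_\omega$ is a nonzero multiple of the monomial $\omega$ plus a combination of its proper subsequences, and $\Omega_k$ is closed under taking subsequences. By (10), the squared distance from $x^\star$ to this span tends to $e_k$. This proves (a).

**Part (c).** For each $p\ge0$ with $2^p\le k$, put $k_p=2^p\lfloor k/2^p\rfloor$. Replace the two sums in Algorithm 1 by sums over $p$ of the blocks

$$\sum_{2^p\le i<2^{p+1}}a_iP_i(H)(g/t+v^{k_p-1}),\qquad \sum_{2^p\le\lceil j/\ell\rceil<2^{p+1}}b_jQ_j(W)u^{k_p}.$$

These blocks have degrees below $2^{p+1}$ and $2^{p+1}\ell$. They are recomputed once every $2^p$ steps, which gives the stated counts.

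Within a block, $k_p-1\ge k-i$ and $k_p\ge k+1-\lceil j/\ell\rceil$. By induction, the output is the sum of $(\delta/t)\pi_\omega X_\omega g$ over a finite set of distinct words containing $\Omega_k$. By (10), its limiting squared error is at most $e_k$.

**Part (d).** For a free Meixner law, $\lambda P_i=\beta P_{i+1}+\alpha P_i+\beta_iP_{i-1}$ for $i\ge1$, with $\beta_i=\beta$ for $i\ge2$. Since $(t+\lambda)(1+\psi)$ is constant,

$$\beta a_{i+1}+(\alpha+t)a_i+\beta a_{i-1}=0\qquad(i\ge2).$$

The characteristic roots have product one, so the square-summable sequence $(a_i)_{i\ge1}$ is geometric. The identity $\sigma(1+h)=0$ gives the same conclusion for $(b_j)$. The recurrence also yields

$$\sum_{i\ge1}\zeta^iP_i(\lambda)=\frac{\zeta(\beta P_1(\lambda)-\beta_1\zeta)}{\beta+(\alpha-\lambda)\zeta+\beta\zeta^2}.$$

The numerator and denominator are affine in $\lambda$, and $\lambda$ always carries a delay $\zeta$. Each filter is therefore a difference equation with one product per step. The $W$-filter takes $\ell$ steps per iteration with its input held fixed. ∎

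## Appendix B. Proof of Proposition 4

Let $N=\chi L_*Wp_\ell(W)$. Then $R(x)=N(x-x^\star)$ and $\chi L_*\Pi\preceq N\preceq\chi L_*K\Pi$. All multipliers below lie in the row space, where we use the norm $\|y\|_*^2=y^\top N^\dagger y$. Define

$$\Phi_y(x)=f(x)+\tfrac12\|x-x^\star\|_N^2+\langle y,x-x^\star\rangle.$$

By (9), $\Phi_y$ is $m_*$-strongly convex and $M$-smooth. Let $x(y)$ be its minimizer. For $y^\star=-\nabla f(x^\star)$ we have $x(y^\star)=x^\star$.

**Sensitivity of the minimizer.** Change $y$ by $\Delta$. Let $\Delta_x$ and $\Delta_f$ be the resulting changes in $x(y)$ and $\nabla f(x(y))$. Optimality gives $\Delta_f+N\Delta_x=-\Delta$, so $\Delta_f$ lies in the row space. Cocoercivity in the $A$-norm and (9) give

$$\langle\Delta_f,\Delta_x\rangle\ge\chi^{-1}\Delta_f^\top A^{-1}\Delta_f\ge\|\Delta_f\|_*^2.$$

By Cauchy–Schwarz, $\|\Delta_x\|_N\ge\|\Delta_f\|_*$. Now expand

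$$\|\Delta\|_*^2=\|\Delta_f\|_*^2+2\langle\Delta_f,\Delta_x\rangle+\|\Delta_x\|_N^2.$$

Together with strong convexity of $\Phi_y$, this gives

$$\|\Delta+N\Delta_x\|_*\le\tfrac12\|\Delta\|_*,\qquad \|\Delta_x\|_N\le\|\Delta\|_*,\qquad \sqrt{m_*}\,\|\Delta_x\|\le\|\Delta\|_*. \tag{11}$$

**The primal step.** Put $D(x,y)=\Phi_y(x)-\min\Phi_y$ and

$$V_k(y)=D(x^k,y)+\tfrac{m_*}2\big\|x^{k-1}+(x^k-x^{k-1})/\vartheta-x(y)\big\|^2.$$

The primal update is Nesterov's step for $\Phi_{y^k}$. Its standard one-step inequality [22], valid from any state, is $V_{k+1}(y^k)\le(1-\vartheta)V_k(y^k)$.

**The dual step.** For all $x$ we have $D(x,y)\ge\frac12\|x-x(y)\|_N^2$. Therefore

$$\min\Phi_{y+\Delta}\ge\min\Phi_y+\langle\Delta,x(y)-x^\star\rangle-\tfrac12\|\Delta\|_*^2,$$

and so

$$D(x,y+\Delta)\le D(x,y)+\langle\Delta,x-x(y)\rangle+\tfrac12\|\Delta\|_*^2\le\big(\sqrt{D(x,y)}+\|\Delta\|_*/\sqrt2\big)^2.$$

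With the last inequality in (11), this yields $\sqrt{V_k(y+\Delta)}\le\sqrt{V_k(y)}+\|\Delta\|_*$.

**The interconnection.** Let $\alpha_k=\sqrt{V_k(y^k)}$, $\gamma_k=\|y^k-y^\star\|_*$, and $\varepsilon=\vartheta/16$. The dual increment is

$$\varepsilon N(x(y^k)-x^\star)+\varepsilon N(x^{k+1}-x(y^k)).$$

Its two terms have norms at most $\varepsilon\gamma_k$ and $\sqrt2\varepsilon\alpha_k$. By the first inequality in (11), adding the first term to $y^k-y^\star$ leaves a vector of norm at most $(1-\varepsilon/2)\gamma_k$. Thus

$$\alpha_{k+1}\le(1-8\varepsilon+\sqrt2\varepsilon)\alpha_k+\varepsilon\gamma_k,\qquad \gamma_{k+1}\le(1-\varepsilon/2)\gamma_k+\sqrt2\varepsilon\alpha_k.$$

Since $8-5\sqrt2>1/4$, the sum $\alpha_k+4\gamma_k$ contracts by the factor $1-\varepsilon/4=\rho$.

Strong convexity and (11) give $\sqrt{m_*}\|x^k-x^\star\|\le\sqrt2\alpha_k+\gamma_k$. Also $\alpha_0\le\sqrt M\|x^0-x^\star\|+\gamma_0$. Hence

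$$\|x^k-x^\star\|\le\sqrt{\frac2{m_*}}\Big(\sqrt M\,\|x^0-x^\star\|+\frac{5\|\nabla f(x^\star)\|}{\sqrt{\chi L_*}}\Big)\rho^k.$$

Finally, $1/\vartheta\le\sqrt{L/m_*}+\sqrt{\chi\kappa_*}(1+\sqrt{\kappa_E}/\ell)$, and both $L/m_*$ and $\chi\kappa_*$ are at most $\kappa_f$. ∎

## Appendix C. Proof of Proposition 5

Let $\lambda_i$ be the eigenvalues of $A$, and put $F(\tau)=\sum_i\tau/(\tau+\lambda_i)$, so that $F(t)=d$. Termwise comparison with (3) gives

$$F(t/2)\le d-ns/2,\qquad F(2t)\ge d+ns/2. \tag{12}$$

We may assume $ns\ge16$, since otherwise the probability bounds are vacuous.

**Part (a).** We use Gordon's inequality [23] with Gaussian concentration. Let $\Gamma$ be a $j\times n$ standard Gaussian matrix. Let $T$ be a closed subset of the unit sphere with Gaussian width $w(T)$. Then, with probability at least $1-e^{-\tau^2/2}$,

$$\min_{x\in T}\|\Gamma x\|\ge\sqrt{j-1}-w(T)-\tau.$$

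Suppose that $B\succeq I$ and $\operatorname{tr}B^{-1}\le j-ns/2$. Let $T$ consist of the unit vectors with $x^\top Bx\le1+s/4$. By Cauchy–Schwarz,

$$w(T)^2\le(1+s/4)\operatorname{tr}B^{-1}\le j-ns/4.$$

For $j\le n$ this gives $\sqrt{j-1}-w(T)\ge s\sqrt n/16$. So, with probability at least $1-e^{-ns^2/2048}$,

$$\|\Gamma x\|\ge s\sqrt n/32\quad\text{for all }x\in T. \tag{13}$$

First realize the row space of $E$ as that of $\Gamma$, with $j=d$. By (12) we may take $B=I+2A/t$. Except with probability $e^{-n/2}$, we have $\|\Gamma\|\le3\sqrt n$. Then (13) shows that every unit vector with $x^\top Ax\le st/8$ has $\|\Pi x\|\ge s/96$. This proves the first condition in (9).

Next realize the row space as the kernel of $\Gamma$, with $j=n-d$. Take $B=I+2tA^{-1}$, for which $\operatorname{tr}B^{-1}=n-F(2t)$. By (13), the row space contains no unit vector with $y^\top A^{-1}y\le s/(8t)$. This proves the second condition. A union bound completes the proof of (a).

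**A shifted Gaussian bound.** Let $Z=Z_0+\Gamma$ have $j\le n$ columns and at least $j+k$ rows, where $Z_0$ is fixed, $\Gamma$ is standard Gaussian, and $4\le k\le n$. We claim that

$$\sigma_{\min}(Z)\ge ck/\sqrt n\quad\text{with probability at least }1-Ce^{-ck}. \tag{14}$$

Following an idea of [24], we isolate a few directions. Let $U\subseteq\mathbb R^j$ be an independent uniform subspace of dimension $\min(j,\lfloor k/4\rfloor)$. Let $x$ be a unit vector minimizing $\|Zx\|$. Its projection $x_U$ has norm at least $c\sqrt{k/n}$, except with probability $Ce^{-ck}$.

The space $ZU^\perp+Z_0U$ has dimension at most $j$. Choose a rank-$k$ orthogonal projector $P$ that annihilates it, as a function of $U$ and $\Gamma|_{U^\perp}$. Then $PZx=P\Gamma x_U$. Conditionally, $P\Gamma|_U$ is a standard Gaussian matrix with $k$ rows and at most $k/4$ columns. Its least singular value is at least $\sqrt k/4$, except with probability $e^{-k/32}$. This proves (14).

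**Part (b).** Let the rows of $Y_0$ be an orthonormal basis of the row space of $E_0$. Then $Y=Y_0+\varsigma Y_0G$ has the same row space as $E$, and $Y_0G$ has independent $N(0,1/n)$ entries. Except with probability $e^{-n/2}$, we have $\|Y\|\le3/2$.

Let $\mathcal V_-$ and $\mathcal V_+$ be the spectral subspaces of $A$ for eigenvalues less than $st/8$ and at most $8t/s$, respectively. Each eigenvalue of $\mathcal V_-$ contributes at least $1-s/4$ to $F(t/2)$. Each eigenvalue outside $\mathcal V_+$ contributes at most $s/4$ to $F(2t)$. By (12),

$$\dim\mathcal V_-\le d-ns/4,\qquad \dim\mathcal V_+\ge d+ns/4.$$

Apply (14) twice with $k=\lfloor ns/4\rfloor$. For $a=c\varsigma s\le1$, with the stated probability,

$$\|Yx\|\ge a\|x\|\ \ (x\in\mathcal V_-),\qquad \|P_{\mathcal V_+}Y^\top v\|\ge a\|v\|\ \ (v\in\mathbb R^d).$$

For $y=Y^\top v$, the second bound gives $y^\top A^{-1}y\ge sa^2\|y\|^2/(18t)$.

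For any $x$, write $x=x_-+x'$ with $x_-\in\mathcal V_-$ and $x'\perp\mathcal V_-$. Then $\|x'\|^2\le8x^\top Ax/(st)$ and $a\|x_-\|\le\frac32(\|\Pi x\|+\|x'\|)$. Hence $A+st\Pi\succeq ca^2st\,I$.

So (9) holds with $m_*=ca^2st$ and $L_*=18t/(sa^2)\ge st$. ∎

## Appendix D. Proofs of Corollary 2 and Theorem 6

**Corollary 2.** Put $\beta_1^2=\delta(1-\theta^2)/(1-\delta)$ and $\beta_j=\theta$ for $j\ge2$. On square-summable sequences $(u_0,u_1,\dots)$ define $(Bu)_j=\beta_ju_{j-1}+u_j$ for $j\ge1$. Let $\nu$ be the spectral measure of the Jacobi matrix $B^\top B$ at its first basis vector.

The matrix $BB^\top-(1+\theta^2)I$ is tridiagonal with off-diagonal entries $\theta$. Its diagonal vanishes except for the first entry, $\beta_1^2-\theta^2$. The assumption $\delta\le\theta$ gives $|\beta_1^2-\theta^2|\le\theta$, so this matrix has norm at most $2\theta$. The nonzero spectrum of $B^\top B$ therefore lies in $[(1-\theta)^2,(1+\theta)^2]$, whose endpoints have ratio $\kappa_E$.

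Solving $Bu=0$ gives $b_j^2=Q_j(0)^2=\beta_1^2\theta^{2(j-1)}$. Hence $\nu(\{0\})=(1+\sum_jb_j^2)^{-1}=1-\delta$, and

$$\mathcal B(\zeta)=\|h\|_\nu^2\,\frac{1-\theta^{2\ell}}{1-\theta^{2\ell}\zeta}.$$

For $\zeta\ge1$ we have $\mathcal A(\zeta)\ge\zeta\|\psi\|_\mu^2$. So (6) implies $(\rho^\star)^2\ge\theta^{2\ell}+r(1-\theta^{2\ell})$, and therefore

$$1-\rho^\star\le(1-r)(1-\theta^{2\ell})\le(1-r)\frac{4\ell}{\sqrt{\kappa_E}}.$$

Substituting (5) proves the corollary. ∎

**Theorem 6, parts (a) and (b).** Take $s=\eta/(4\Lambda)$. If $s<1/n$, the probability bounds are vacuous. Otherwise, by Theorem 3, at most $\eta n$ ranks have margin at most $s$. For all other ranks, apply Propositions 5 and 4. Condition (9) involves only $A$ and the row space, which gives the stated uniformity.

**Theorem 6, part (c).** By Theorem 1, every algorithm has $\rho\ge\rho^\star$. In both constructions below, $A$ and $H$ share their eigenvectors.

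*Case 1: $\kappa_E\ge49$ and $\Lambda\sqrt{\chi\kappa_E}/\ell\ge\sqrt{\kappa_f}$.* Give $A$ the law $d\lambda/(\lambda\log\kappa_A)$ on $[1,\kappa_A]$, whose $\delta$-quantile is $\kappa_A^\delta$. Obtain $H$ by multiplying the eigenvalues above this quantile by $\chi$. Then $A\preceq H\preceq\chi A$.

Put $t_0=\kappa_A^\delta\sqrt\chi$ and $\epsilon_0=1/(\sqrt\chi\log\kappa_A)$, and let $\xi=t_0/(t_0+\lambda)$ under the law $\mu$ of $H$. The integral of $1-\xi\le\lambda/t_0$ over the lower part of the spectrum is at most $\epsilon_0$. So is the integral of $\xi\le t_0/\lambda$ over the upper part. Thus $\delta_0=\mathbb E\xi$ satisfies $|\delta_0-\delta|\le\epsilon_0$ and $S(\delta_0)\le2\epsilon_0$. Since the margin is 1-Lipschitz, $S(\delta)\le3\epsilon_0$.

Because $\theta\ge3/4\ge\delta$, Corollary 2 applies and gives

$$\frac1{1-\rho^\star}\ge\frac{\sqrt{\chi\kappa_E}\,\log\kappa_A}{64\,\ell}.$$

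As $\Lambda\le5\log\kappa_A$, this proves the claim in Case 1.

*Case 2: all other parameters.* Since $\Lambda\le4\sqrt{\kappa_A}$, we now have $\Lambda\sqrt{\chi\kappa_E}/\ell\le28\sqrt{\kappa_f}$. It suffices to prove a lower bound of order $\sqrt{\kappa_f}$.

Let $\mu$ put mass $0.9$ at $1$ and mass $0.1$ on the arcsine law of $[1,\kappa_f]$. Let $A=\max(1,H/\chi)$ in the sense of functional calculus, and let $\nu$ be any law allowed by the quadratic model. From $0.9\,t/(t+1)\le\delta\le3/4$ we get $t\le5$. Hence $\kappa':=(t+\kappa_f)/(t+1)\ge\kappa_f/6$.

The tail $\sum_{i>k}a_i^2$ is the squared $L^2(\mu)$ error of the best degree-$k$ approximation to $\psi$. It is at least one tenth of the corresponding error under the arcsine law. The nonconstant Chebyshev coefficients of $1/(t+\lambda)$ on $[1,\kappa_f]$ have geometric magnitudes, with ratio $\theta'=(\sqrt{\kappa'}-1)/(\sqrt{\kappa'}+1)$. Therefore $\mathcal A(\rho^{-2})=\infty$ for $\rho<\theta'$, and

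$$\frac1{1-\rho^\star}\ge\frac1{1-\theta'}\ge\frac12\sqrt{\kappa_f/6}.\qquad∎$$
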